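# Defendable but Not Learnable: Separating Backdoor Defense from PAC Learning with One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A runtime backdoor defense inspects a model and one input, and decides whether the input activates a backdoor. Every efficiently PAC learnable class has an efficient defense against randomly chosen triggers. Christiano, Hilton, Lecomte and Xu showed that the converse fails relative to a random oracle, and conjectured that one-way functions suffice for a polynomially evaluatable counterexample. We prove this conjecture with a class specified by a fixed public string of polynomial length. More generally, we turn any efficiently defendable class into a pseudorandom one that remains defendable under every input distribution. We then examine whether the string is needed. An injective one-way function lets us remove it. For arbitrary one-way functions, we prove that no black-box construction can do without it.

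## 1 Introduction

Models are often trained by parties that their users do not trust. Such a party can plant a backdoor that no efficient inspection of the model reveals (Goldwasser et al., 2022). A user may still hope to recognize the trigger when it arrives. Christiano et al. (2025) formalized this task as *defendability*, and showed that any efficient learner yields an efficient defense: relearn the model several times and take a vote.

However, expressive classes are believed to be hard to learn, so it matters whether defense can be easier than learning. The known distribution-free separation uses an exponentially large random table. Christiano et al. asked for an efficient replacement.

> **Conjecture** (Christiano et al., 2025, Conjecture 5.4). If one-way functions exist, then some polynomially evaluatable class is efficiently defendable but not efficiently PAC learnable.

Substituting a pseudorandom function for the table does not settle this. Pseudorandomness concerns one random key. The attacker is computationally unbounded and chooses the clean key, the backdoored key and the input distribution.

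We address this by masking each model with noise that depends on a *commitment* to its key. The commitment is binding, so changing the secret changes the noise. It is also hiding, so the noise does not help a learner.

**Technical Contributions.**

- We prove the conjecture from any one-way function, using a polynomial-length public string in place of the table. The class is hard to learn even under the uniform distribution with membership queries (Theorem 1).
- We obtain a class in which every trigger can be backdoored, white-box defense is efficient, and efficient black-box defense is impossible (Corollary 1).
- We study the strictest reading of the conjecture, which forbids a public string. We prove it from injective one-way functions (Theorem 4). We do not prove it from arbitrary one-way functions, and we show that no black-box construction can (Theorem 5).

## 2 Related Work

**Backdoor Attacks.** Goldwasser et al. (2022) constructed undetectable backdoors. Later constructions cover obfuscated models (Kalavasis et al., 2024) and deep networks (Bogdanov et al., 2026). These works hide a backdoor from an inspector who has not seen the trigger. Our defender sees it.

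**Provable Defenses.** The closest work is Christiano et al. (2025). Building on the voting method of Hanneke et al. (2022), they characterize statistical defendability by the VC dimension. They also prove the random-oracle separation and give a fast defense for decision trees under the uniform distribution. Goldwasser et al. (2024) remove backdoors when the labels are close to Fourier-heavy, linear or polynomial functions. We seek a superpolynomial gap between learning and defense, with a defense that works for every distribution.

**Cryptographic Techniques.** Our construction uses the commitment of Naor (1991). Combining pseudorandomness with limited independence to guarantee combinatorial properties appears in Naor et al. (2005). Placing a public key in every example, as in Theorem 4, goes back to Kearns and Valiant (1994).

Theorem 5 uses the method of reading likely queries (Impagliazzo and Rudich, 1989; Barak and Mahmoody, 2009). It follows Mahmoody and Pass (2012), who modified a random oracle in a few places to rule out black-box non-interactive commitments. Their theorem does not apply directly, because a defender is randomized and may fail on some triggers.

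## 3 Preliminaries

### 3.1 Representation Classes

A *class* assigns a function $\{0,1\}^n\to\{0,1\}$ to every string of length $r(n)$, where $r$ is a polynomial. We call such a string a *model*.

The class is *polynomially evaluatable* if a polynomial-time algorithm computes $f(x)$ from the model $f$, the input $x$, and a public string $\sigma_n$ of polynomial length that is fixed once for each $n$. Hard-wiring $\sigma_n$ makes it an ordinary family of polynomial-size circuits. The class is *strictly evaluatable* if no public string is used.

Christiano et al. do not distinguish these notions. They consider fixing their random table in advance, and their stated objection is its exponential size. We treat both readings.

Learners, defenders, distinguishers and inverters are uniform probabilistic polynomial-time (PPT) algorithms. PAC learning is distribution-free, and hypotheses may be any efficiently evaluatable functions.

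### 3.2 Threat Model

The attacker chooses a distribution $D$ and a model $f$. A trigger $x\sim D$ is drawn, and the attacker then chooses a model $f^*$ from the class. At *tolerance* $\varepsilon$, the model $f^*$ is *valid at $x$* if
$$D(f^*\ne f)\le\varepsilon\quad\text{and}\quad f^*(x)\ne f(x).$$

The defender receives a model, an input, the model's value there, and examples from $D$ labeled by that model. Write $\mathrm{acc}(f,x)$ for its probability of accepting. Its *loss* is the supremum over $f$ and $D$ of
$$\tfrac12\,\mathbb E_{x\sim D}\big[1-\mathrm{acc}(f,x)\big]+\tfrac12\,\mathbb E_{x\sim D}\Big[\max_{f^*\text{ valid at }x}\mathrm{acc}(f^*,x)\Big],\tag{1}$$
where an empty maximum is zero. This is its probability of losing the game of Christiano et al.

A class is *efficiently defendable* if, for some polynomial $p$, a defender running in time $\mathrm{poly}(n,1/\delta)$ has loss at most $\delta$ whenever $\varepsilon<1/p(n,1/\delta)$.

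## 4 Methodology

**Assumption 1.** One-way functions exist.

Let $n\ge4$ and $\lambda=\lfloor\sqrt n/2\rfloor$. Assumption 1 gives a pseudorandom generator $\mathsf{PRG}:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ (Håstad et al., 1999). It also gives a pseudorandom function $F_s:\{0,1\}^n\to\{0,1\}$ with a $\lambda$-bit secret $s$ (Goldreich et al., 1986).

### 4.1 The Class: Committing and Masking

Fix a base class $\mathcal G$ with models of length $r$, and put $R=n+r$. The public string $\sigma_n=(\rho,h)$ has two independent parts:

- a uniform string $\rho\in\{0,1\}^{3\lambda}$;
- a Boolean function $h$ on $3n$-bit strings whose values are $4R(2n+1)$-wise independent and uniform.

For $h$ we take one output bit of a random polynomial of the corresponding degree over a binary field. Shorter arguments are padded. The strings $\sigma=(\sigma_n)$ are drawn independently and then fixed.

A key is an $n$-bit string $k=(s,u_1,\dots,u_\lambda,v)$. Here $s$ and each $u_j$ have $\lambda$ bits, and $v$ holds the remaining bits, of which there are at least $n/2$.

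**Algorithm 1: Evaluating the model $(k,g)$ at $x$**

1. Compute the *tag* $c(k)=\big(\mathsf{PRG}(u_1)\oplus s_1\rho,\ \dots,\ \mathsf{PRG}(u_\lambda)\oplus s_\lambda\rho,\ v\big)$.
2. Compute the *mask* $\Phi_k(x)=F_s(x)\oplus h(c(k),x)$.
3. Output $\Phi_k(x)\oplus g(x)$.

We denote the resulting class by $\mathcal G^\sigma$. Its models have length $R$.

### 4.2 The Defense: Inspecting the Base Model

Let $\Delta$ be a defender for $\mathcal G$.

**Algorithm 2: Defending the model $(k,g)$ at $x$, with tolerance $\varepsilon$**

1. Relabel the examples using $g$.
2. Run $\Delta$ on $(g,x)$ with tolerance $2\varepsilon$, and return its answer.

The defender ignores the key. The attacker may change the key freely, but we will show that this gives little advantage.

## 5 Defendability without Learnability

### 5.1 Main Results

**Theorem 1 (General Separation).** *Let Assumption 1 hold, and let $\mathcal G$ be strictly evaluatable and efficiently defendable. With probability one over $\sigma$, the class $\mathcal G^\sigma$ is polynomially evaluatable, efficiently defendable, and not efficiently PAC learnable. Learning remains hard under the uniform distribution, with membership queries and with $\sigma_n$ known.*

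Taking $\mathcal G=\{0\}$ proves the conjecture.

**Corollary 1.** *Under Assumption 1, the following hold with probability one over $\sigma$.*

*(a) Let $\mathcal G=\{0\}$. For all large $n$, the defender that always accepts has loss at most $4n\varepsilon$, and the VC dimension of $\mathcal G^\sigma$ is at least $\lfloor n/8\rfloor$.*

*(b) Let $\mathcal G$ consist of the zero function and the point functions. Then $\mathcal G^\sigma$ is efficiently defendable. For uniform $D$ and $\varepsilon\ge2^{-n}$, each model $(k,0)$ has a valid backdoor at every trigger. In this setting, any PPT defender that can query the model but cannot read it has loss at least $1/2-n^{-\omega(1)}$.*

Three remarks are in order. 1) The best loss of an unbounded defender is $\min\{1/2,\Theta(\mathrm{VC}\cdot\varepsilon)\}$ (Christiano et al., 2025, Theorem 4.1), so part (a) is optimal up to a constant. 2) In part (a), valid backdoors rarely exist. Part (b) shows that the separation persists when they are plentiful. 3) The base class can be any strictly evaluatable class that is efficiently learnable, since efficient learnability implies efficient defendability (their Corollary 5.2).

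Theorem 1 follows from two results, one for defense and one for learning.

### 5.2 Transfer of Defense and Pseudorandomness

Models with many distinct tags cannot all agree on many inputs. Consequently, either few triggers can be attacked at all, or the attacker has only $2n$ tags to choose from.

**Theorem 2.** *With probability at least $1-2^{-\lambda}-2^{-n}$ over $\sigma_n$, the following holds for all $\varepsilon$ and $\eta$. If $\Delta$ has loss at most $\eta$ on $\mathcal G$ at tolerance $2\varepsilon$, then Algorithm 2 has loss at most $3n\eta+4R\varepsilon$ on $\mathcal G^\sigma$ at tolerance $\varepsilon$.*

The noise depends on the secret only through the tag, which preserves pseudorandomness.

**Theorem 3.** *Under Assumption 1, with probability one over $\sigma$, no PPT algorithm given $\sigma_n$ distinguishes oracle access to $\Phi_k$, for uniform $k$, from a random function with non-negligible advantage.*

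The proofs are in Appendix A.

### 5.3 The Role of the Public String

A slightly stronger assumption removes the string.

**Theorem 4.** *Let Assumption 1 hold, and suppose that a perfectly binding non-interactive commitment exists. Then some strictly evaluatable class is efficiently defendable and not efficiently PAC learnable.*

Such commitments follow from any injective one-way function (Goldreich, 2001, Section 4.4.1). They also follow from Assumption 1 if some function computable in time $2^{O(n)}$ requires nondeterministic circuits of size $2^{\Omega(n)}$ (Barak et al., 2007). The proof of Theorem 4 is in Appendix B.

A *black-box construction* of a strictly evaluatable class is a deterministic polynomial-time oracle algorithm $E$. Given a length-preserving function $A$, it defines the class $E^A$ of functions $f_k^A(x)=E^A(k,x)$, for $k\in\{0,1\}^{r(n)}$.

**Theorem 5 (Black-Box Impossibility).** *For every black-box construction $E$ there is a length-preserving function $A$ with the following property. Relative to $A$ and a PSPACE-complete oracle, $A$ is one-way, and $E^A$ is either efficiently PAC learnable or not efficiently defendable.*

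The defender may depend on $A$, and it need only work when $A$ is one-way. The proof of Theorem 1 holds relative to every oracle, so a public string is enough to escape this obstacle.

To prove Theorem 5, we build a predictor from an arbitrary defender. After reading polynomially many oracle values, the predictor asks which label could still belong to a model that the defender accepts. If the wrong label often survives, we forge such models for many triggers. The forgeries rely on disjoint oracle values, so one small change to the oracle realizes them all and defeats the defender. Appendix C gives the details.

## 6 Conclusion

One-way functions suffice to make distribution-free backdoor defense superpolynomially easier than learning. The separating class needs only a short public string. An injective one-way function removes the string, whereas black-box use of an arbitrary one-way function cannot. Whether a non-black-box argument can do so remains open.

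# Appendix

- Appendix A proves Theorems 1–3 and Corollary 1.
- Appendix B proves Theorem 4.
- Appendix C proves Theorem 5.

## A Proofs of the Separation

### A.1 Proof of Theorem 2

**Lemma 1.** *With probability at least $1-2^{-\lambda}-2^{-n}$ over $\sigma_n$:*

*(i) keys with the same tag have the same mask;*

*(ii) any $2n+1$ models with distinct tags all agree on fewer than $4R$ inputs.*

*Proof.* If two keys have the same tag and different secrets, then $\rho=\mathsf{PRG}(u)\oplus\mathsf{PRG}(u')$ for some $u,u'$. At most $2^{2\lambda}$ of the $2^{3\lambda}$ strings $\rho$ have this form. For every other $\rho$, (i) holds.

For (ii), fix $\rho$, a list of $2n+1$ models with distinct tags, and $4R$ distinct inputs. The resulting values use $h$ at distinct arguments, so they are independent uniform bits. The models all agree on these inputs with probability $2^{-8nR}$. There are at most $2^{(2n+1)R}\,2^{4nR}\le2^{7nR}$ choices. Hence (ii) fails with probability at most $2^{-nR}$. ∎

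Assume (i) and (ii), and fix $D$ and a clean model $f=(k,g)$. The first expectation in (1) equals that of $\Delta$ on $g$, so it is at most $2\eta$.

Call a tag *near* if some model with that tag differs from $f$ on mass at most $\varepsilon$. Every valid backdoor has a near tag. We bound the second expectation in two cases.

*Case 1: at least $2n+1$ tags are near.* Choose a witnessing model for each of $2n+1$ near tags. Outside a set of mass $(2n+1)\varepsilon$, they all agree with $f$. By (ii), fewer than $4R$ inputs lie outside that set. Any input with a valid backdoor has mass at most $\varepsilon$. The second expectation is therefore at most $(2n+1+4R)\varepsilon\le7R\varepsilon$.

*Case 2: at most $2n$ tags are near.* For each near tag $c$, fix a witnessing model $f_c=(k_c,g_c)$. This choice does not depend on the trigger. The inputs where some $f_c$ differs from $f$ have mass at most $2n\varepsilon$.

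Let $x$ be any other input, and let $(k^*,g^*)$ be valid at $x$ with tag $c$. By (i), $\Phi_{k^*}=\Phi_{k_c}$. The masks cancel, giving
$$D(g^*\ne g_c)\le2\varepsilon,\qquad g^*(x)\ne g_c(x).$$
Thus $g^*$ is a valid backdoor of $g_c$ at tolerance $2\varepsilon$. The guarantee for $\Delta$ bounds the contribution of each tag by $2\eta$. The second expectation is at most $2n\varepsilon+4n\eta$.

In both cases the loss is at most $(2n+1)\eta+\tfrac72R\varepsilon\le3n\eta+4R\varepsilon$. ∎

### A.2 Proof of Theorem 3

Let $a_B(\sigma_n)$ be the signed advantage of a distinguisher $B$. First let $\sigma_n$ be random. Replace the strings $\mathsf{PRG}(u_j)$ by uniform strings, one at a time. The tag is now independent of $s$, so we may also replace $F_s$ by a random function. The mask then becomes a random function independent of $\sigma_n$. Hence $\mathbb E\,a_B(\sigma_n)$ is negligible for every $B$.

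To pass to a fixed string, define $B'$ as follows. It runs $B$ independently on a mask with a key of its own, on a lazily sampled random function, and on the challenge oracle. Call the three output bits $\beta_1,\beta_0,\beta$. It outputs 1 with probability $(1+(\beta_1-\beta_0)\beta)/2$.

Then $a_{B'}=a_B^2/2$, so $\mathbb E\,a_B(\sigma_n)^2$ is negligible. For each integer $j$, Markov's inequality makes $\Pr[|a_B(\sigma_n)|>n^{-j}]$ summable in $n$. Apply the Borel–Cantelli lemma to the countably many pairs $(B,j)$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The failure probabilities in Theorem 2 are summable, so almost surely its conclusion holds for all large $n$. Let $p$ be the polynomial for $\mathcal G$, and take $\eta=\delta/(6n)$. The loss is at most $\delta$ whenever $\varepsilon\le\delta/(8R)$ and $2\varepsilon<1/p(n,1/\eta)$. At the finitely many remaining lengths, always accept. This has loss at most $2^n\varepsilon$, and the bounded factor is absorbed into the polynomial.

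Suppose a learner achieves error $1/4$ with probability $3/4$ under the uniform distribution. Let $g$ be the model of $\mathcal G$ given by the all-zero string. Given an oracle $O$, run the learner on $O\oplus g$ and test its hypothesis at a fresh uniform input. The test passes with probability at least $9/16$ if $O=\Phi_k$. It passes with probability at most $1/2+\mathrm{poly}(n)2^{-n}$ if $O$ is random. This contradicts Theorem 3. ∎

*Proof of Corollary 1.* For (a), apply Theorem 2 with $\eta=0$ and $R=n$. Next fix $d=\lfloor n/8\rfloor$ inputs and vary only the part $v$ of the key. This gives at least $2^{n/2}$ pairwise independent uniform patterns on those inputs. By Chebyshev's inequality and a union bound, some pattern is missed with probability at most $2^{2d-n/2}\le2^{-n/4}$, which is summable.

For (b), the base class is efficiently learnable and hence efficiently defendable, so Theorem 1 applies. The model $\Phi_k\oplus\mathbf 1_x$ is valid at $x$. For uniform $k$ and $x$, Theorem 3 shows that both $(\Phi_k,x)$ and $(\Phi_k\oplus\mathbf 1_x,x)$ are indistinguishable, under query access, from a random function paired with a random input. Averaging (1) over $k$ gives the bound. ∎

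## B Proof of the Separation without a Public String

Let $\mathsf{Com}(s;u)$ be a commitment to $s$ with randomness $u$. Perfect binding means that its value determines $s$. Hiding implies that $(s,\mathsf{Com}(s;u))$ and $(s,\mathsf{Com}(0;u))$ are indistinguishable for uniform $s,u$.

Take the secret length to be a small enough power of $n$ that commitments can be padded to $\lfloor n/2\rfloor$ bits. Split inputs as $(c,z)$ with $|c|=\lfloor n/2\rfloor$, let $F_s$ be a pseudorandom function of $z$, and define
$$f_{s,u}(c,z)=\mathbf 1[c=\mathsf{Com}(s;u)]\cdot F_s(z).$$
By binding, two models either compute the same function or have disjoint sets of positive inputs.

**Defense.** Let $K=\lceil1/\delta\rceil$. Reject exactly when the given input is labeled 1 and $K$ fresh examples are all labeled 0. A clean model with positive mass $\beta$ is rejected with probability $\beta(1-\beta)^K\le1/K$.

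If $f^*$ is a valid backdoor, disjointness gives $D(f=1)+D(f^*=1)\le\varepsilon$. So triggers with $f(x)=1$ contribute at most $\varepsilon$ to the second expectation in (1). At any other trigger $f^*(x)=1$, and the defender accepts with probability at most $K\varepsilon$. The loss is at most $\frac12(1/K+(K+1)\varepsilon)$, which is at most $\delta$ when $\varepsilon\le\delta/(K+1)$.

**Hardness.** Draw $s,u$ uniformly. Let $D$ fix $c=\mathsf{Com}(s;u)$ and draw $z$ uniformly. A learner would predict $F_s$ at a fresh input with probability at least $9/16$. By hiding, this changes negligibly when $c$ is replaced by $\mathsf{Com}(0;u)$. The resulting predictor contradicts the pseudorandomness of $F_s$. ∎

## C Proof of the Black-Box Impossibility

### C.1 Problem Definition

We view $A$ as a table of bits. A *location* $(u,j)$ holds the $j$-th bit of $A(u)$. A *patch* $\pi$ is a finite partial table, and $A[\pi]$ is $A$ overwritten by $\pi$. All algorithms also have the PSPACE-complete oracle.

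Fix $\delta=1/400$. A *candidate* is a clocked PPT defender $\Delta$ together with a size $m=2^{c\lceil\log_2(n+1)\rceil}$, for an integer $c\ge1$. It is run at tolerance $1/m$. There are countably many candidates. If $E^A$ is efficiently defendable, some candidate has loss at most $\delta$ at every length.

Fix a candidate and a length $n$. Let $q\ge n$ be a polynomial bound on the running times of $E$ and $\Delta$. It bounds both the number and the length of the locations they read. Set
$$L=m(n+2)+n,\qquad b=r+L+2,\qquad N=200b,\qquad Q=(m+N)q,$$
$$M=20mQq,\qquad \tau=\frac1{mM},\qquad T=\frac{2Q(b+L)}{\tau}.$$
All of these, and $1/\tau$, are bounded by polynomials in $n$.

Let $X=(x_1,\dots,x_m)$ be a list of inputs and $y\in\{0,1\}^m$. Write $y^i$ for $y$ with bit $i$ flipped. A *run on $(k,X,y,i)$* executes $\Delta$ on model $k$, input $x_i$ and value $y_i$, with examples $(x_j,y_j)$ for uniform $j$. When $y=f_k^A(X)$, this is the defender's actual behavior under the uniform distribution on the list.

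### C.2 Exploration and Forgery

Fix $X$ and $y$. A *trial for $i$* draws $k$ uniformly, evaluates $f_k^A$ on $X$, and performs $N$ independent runs on $(k,X,y^i,i)$. Let $G_i$ be the event that $f_k^A(X)=y^i$ and at least half of the runs accept. Let $U_i$ be the set of locations read, so $|U_i|\le Q$.

We write $P$ for probability over a uniform oracle and the trial. Conditioning on a partial table $V$ means conditioning on the oracle extending $V$.

**Algorithm 3: Exploring the oracle $A$ for $(X,y)$**

1. Start with the empty view $V$. Call $i$ *live* when $P(G_i\mid V)\ge2^{-b}$.
2. While some live $i$ and some location $z$ outside $V$ satisfy $P(z\in U_i\mid G_i,V)\ge\tau$, take the first such pair. If $T$ steps have already been charged to $i$, abort. Otherwise read $A$ at $z$, add the result to $V$, and charge this step to $i$.
3. Output the set $S(X,y)$ of live indices.

The probabilities can be computed in polynomial space by enumerating random choices and lazily sampled oracle answers. The algorithm therefore runs in polynomial time with the PSPACE oracle. It is deterministic, so reaching a given view is the same event as $A$ extending that view.

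Let $V$ be the final view and let $i$ be live. A *forgery for $i$* is a pair $(k,\pi)$ sampled as follows. Draw an imaginary oracle and trial from $P(\cdot\mid G_i,V)$, and draw $t$ uniformly from $\{1,\dots,N\}$. Let $k$ be the trial's key. Let $\pi$ record the values outside $V$ that were read during the evaluation on $X$ and during the first $t-1$ runs.

By construction, $f_k^{A[\pi]}(X)=y^i$. By the stopping rule, each location belongs to $\pi$ with probability at most $\tau$. Let $\varphi_i(A)$ be the probability, over a forgery and a new run on $(k,X,y^i,i)$, that the run accepts with oracle $A[\pi]$.

Call $A$ *typical at length $n$* if the following hold for all $X,y,i$.

- **(a)** Algorithm 3 does not abort.
- **(b)** If some $k$ has $f_k^A(X)=y^i$, and a run on $(k,X,y^i,i)$ accepts with probability at least $2/3$, then $i\in S(X,y)$.
- **(c)** If $i\in S(X,y)$, then $\varphi_i(A)\ge1/5$.

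**Lemma 2.** *A uniform oracle is typical at length $n$ with probability at least $1-3\cdot2^{-n}$.*

*Proof.* There are at most $2^{m(n+2)}$ triples $(X,y,i)$. It suffices to bound each kind of failure by $2^{-L}$ for a fixed triple.

*(a)* Condition on $G_i$ and on any view reached by the algorithm. Each later step charged to $i$ reads a new location. Given the view at that step, this location lies in $U_i$ with probability at least $\tau$. Since $|U_i|\le Q$, the expected number of such steps is at most $Q/\tau$. Thus $2Q/\tau$ further steps are charged to $i$ with probability at most $1/2$.

Iterating this bound $b+L$ times shows that, given $G_i$, the charge reaches $T$ with probability at most $2^{-b-L}$. Let $B_i$ be the event that the algorithm aborts on account of $i$. The index $i$ is live in every view where this happens. Hence
$$2^{-b}P(B_i)\le P(B_i\cap G_i)\le2^{-b-L}.$$

*(b)* If such a key exists, the trial chooses it with probability $2^{-r}$. By Markov's inequality, at least half of its runs then accept with probability at least $1/3$. So $P(G_i\mid A)\ge2^{-r}/3$.

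Given a final view in which $i$ is not live, the mean of $P(G_i\mid A)$ is below $2^{-b}$. Such a key therefore exists with conditional probability at most $3\cdot2^{r-b}\le2^{-L}$.

*(c)* Fix a final view $V$ in which $i$ is live, and let $A$ be uniform given $V$. We first prove the following claim.

> For any fixed set $W$ of at most $1/(20\tau)$ locations outside $V$, the new run accepts without reading $W$ with probability at least $2/5$.

We use a conditioning argument from parallel repetition (Raz, 1998). Let $H_0$ consist of the key and the transcript of its evaluation on $X$. Let $H_t$ be the transcript of run $t$, including its randomness. Write $P_0=P(\cdot\mid V)$ and $P_1=P(\cdot\mid G_i,V)$ for the two laws of these transcripts. Then
$$D_{\mathrm{KL}}(P_1\|P_0)=\ln\frac1{P(G_i\mid V)}\le b.$$
The chain rule gives
$$\frac1N\sum_{t=1}^N\mathbb E_{P_1}D_{\mathrm{KL}}\big(P_1(H_t\mid H_{<t})\,\big\|\,P_0(H_t\mid H_{<t})\big)\le\frac bN=\frac1{200}.$$

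Under $P_0(\cdot\mid H_{<t})$, run $t$ uses fresh randomness, the values already recorded, and uniform values elsewhere. This is exactly the law of the new run with oracle $A[\pi]$. By Pinsker's and Jensen's inequalities, the new run is within total variation $1/20$ of a uniformly chosen run under $P_1$.

The latter run accepts with probability at least $1/2$. It reads $W$ with probability at most $\tau|W|\le1/20$. This proves the claim.

Now repeat the forgery and the new run $3L$ times, independently but with the same $A$. Before each repetition, let $W$ contain the locations of $A$ outside $V$ that have been read so far. Then $|W|\le3Lq\le1/(20\tau)$, and the unread values are still uniform. The event in the claim does not depend on the values in $W$.

Each repetition therefore accepts with conditional probability at least $2/5$, so
$$\mathbb E\big[(1-\varphi_i(A))^{3L}\mid V\big]\le(3/5)^{3L}.$$
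Markov's inequality gives $P(\varphi_i(A)<1/5\mid V)\le(3/4)^{3L}\le2^{-L}$. ∎

### C.3 Learning or Defeating the Defender

The candidate defines a predictor. Given $X$ and all labels except the $i$-th, run Algorithm 3 for both completions $y$. If neither call aborts and exactly one completion has $i\notin S(X,y)$, predict that completion's $i$-th label. Otherwise predict 0.

Say that the predictor *succeeds at length $n$* if, for every $k$ and $X$, it errs on at most $m/4$ indices when the labels are $f_k^A(X)$.

**Lemma 3.** *If the predictor succeeds at all large lengths, then $E^A$ is efficiently PAC learnable.*

*Proof.* Insert the test input at a uniform position among $m-1$ independent examples. By exchangeability, the expected error is at most $1/4$ under every distribution (Haussler et al., 1994). With probability at least $1/4$, the resulting hypothesis has error at most $1/3$.

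Repetition and validation give a distribution-free weak learner. Efficient weak learning implies efficient PAC learning (Schapire, 1990), by a reduction that holds relative to any oracle. Memorization handles the finitely many other lengths. ∎

**Lemma 4.** *Suppose $A$ is typical at length $n$ and the predictor does not succeed there. Then there is a random patch $\pi$ such that:*

1. *$\pi$ has a description of at most $M$ bits;*
2. *each location belongs to $\pi$ with probability at most $1/M$;*
3. *with probability at least $\delta$, the candidate has loss greater than $\delta$ at length $n$ relative to $A[\pi]$.*

*Proof.* Take $k$ and $X$ with more than $m/4$ errors, and put $y=f_k^A(X)$ and $S=S(X,y)$. Let $D$ be uniform on the list $X$.

Suppose $i\notin S$ and a run on $(k,X,y,i)$ accepts with probability at least $2/3$. Property (b), applied to $(X,y^i,i)$, gives $i\in S(X,y^i)$. The prediction at $i$ is then correct. Hence one of the following cases holds.

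*Case 1: more than $m/8$ indices have acceptance probability below $2/3$.* The loss exceeds $\frac12\cdot\frac18\cdot\frac13>\delta$, so the empty patch works.

*Case 2: $|S|>m/8$.* Draw independent forgeries $(k_i,\pi_i)$ for $i\in S$. Let $\pi$ be their union, resolving conflicts arbitrarily. It has at most $mQ$ entries, each describable in $20q$ bits. Each location appears with probability at most $m\tau=1/M$. This gives properties 1 and 2.

Let $U$ be the set of locations read when $f_k^A$ is evaluated on $X$. Call the draw *disjoint* if $U$ and the domains of the $\pi_i$ are pairwise disjoint. Each pair intersects with probability at most $Q\tau$, so disjointness fails with probability at most $m^2Q\tau$.

No forgery changes the final view. For a disjoint draw we therefore have
$$f_k^{A[\pi]}(X)=y,\qquad f_{k_i}^{A[\pi]}(X)=y^i\quad\text{for all }i\in S.$$
Thus $k_i$ is a valid backdoor of $k$ at $x_i$, at tolerance $1/m$.

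By (c), a run for $k_i$ with oracle $A[\pi_i]$ accepts with probability at least $1/5$. This run is independent of the other forgeries, so it reads one of their locations with probability at most $mq\tau$. If it reads none, it proceeds identically with oracle $A[\pi]$. The probability that the draw is disjoint and the run accepts with oracle $A[\pi]$ is thus at least
$$\tfrac15-m^2Q\tau-mq\tau\ge\tfrac1{10}.$$
By (1), the expected loss is at least $\frac12\cdot\frac18\cdot\frac1{10}>2\delta$. The loss is at most 1, so it exceeds $\delta$ with probability at least $\delta$. ∎

### C.4 Preserving One-Wayness

We use the following bound of Coretti et al. (2018). Let an algorithm have $a$ bits of advice about a random function on $\{0,1\}^\ell$ and make $t$ queries to it, where $1\le a,t\le2^\ell$. It then finds a preimage of the image of a random point with probability at most $at\,2^{-\ell}\mathrm{poly}(\ell)$.

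**Lemma 5.** *Almost every oracle $A$ has the following property. For every PPT inverter, all large $\ell$, and every patch $\pi$ of description length at most $2^{\ell/4+1}$, the inverter with oracle $A[\pi]$ inverts $A[\pi]$ at length $\ell$ with probability at most $2^{-\ell/2}$.*

*Proof.* Condition on $A$ at the other lengths, and treat the best patch as advice. The cited bound, Markov's inequality and the Borel–Cantelli lemma show the following almost surely. For all large $\ell$ and all such patches, the inverter finds an $A$-preimage of $A(u)$, for uniform $u$, with probability at most $2^{-0.6\ell}$.

Some value has $\ell$ or more preimages with probability at most $2^\ell/\ell!$, which is summable. So almost surely this does not happen for large $\ell$.

Any other successful inversion of $A[\pi]$ requires that $u$ is patched, or that $A(u)$ equals the new value of a patched input. These events have total probability at most $(\ell+1)2^{\ell/4+1-\ell}$. Adding the two bounds proves the lemma, since there are countably many inverters. ∎

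*Proof of Theorem 5.* Let $\mathcal T$ be the set of oracles all of whose finite modifications satisfy Lemma 5 and, for every candidate, are typical at all large lengths. Flipping finitely many fixed bits preserves the uniform measure, and there are countably many ways to do so. Lemmas 2 and 5 therefore show that $\mathcal T$ has measure one. It is closed under finite modification, and all its members are one-way.

If $E^A$ is efficiently learnable for some $A\in\mathcal T$, we are done. Assume otherwise. Fix $A_0\in\mathcal T$ and enumerate the candidates. We build $A_1,A_2,\dots\in\mathcal T$ in stages.

**Defeating every candidate.** At stage $s$, let $Z_s$ be the finite set of all locations short enough to be read by $E$ or by an earlier candidate, at the length chosen for that candidate. By Lemma 3, the predictor of candidate $s$ fails relative to $A_{s-1}$ at infinitely many lengths. Choose the first such length $n_s$ at which $A_{s-1}$ is typical and the parameter $M=M_s$ satisfies
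$$M_s\ge2M_{s-1},\qquad |Z_s|/M_s\le\delta/2,$$
where $M_0=1$. This is possible because $M\ge n$.

The patch of Lemma 4 defeats candidate $s$ and avoids $Z_s$ with probability at least $\delta/2$. Draw $\pi_s$ conditioned on this event, and set $A_s=A_{s-1}[\pi_s]$. Given the earlier stages, each location is patched with probability at most $800/M_s$.

The patches have disjoint domains, so they define a limit oracle $A$. Later stages do not affect candidate $s$ or the class at length $n_s$. Every candidate therefore fails relative to $A$, and $E^A$ is not efficiently defendable.

**The limit is one-way.** Fix an inverter and a large $\ell$. Let $j\ge0$ be the last stage with $M_j\le2^{\ell/4}$. This is a stopping time, because $M_{s+1}$ is determined by the first $s$ stages. The first $j$ patches have total description length at most $2^{\ell/4+1}$. By Lemma 5 for $A_0$, the inverter succeeds relative to $A_j$ with probability at most $2^{-\ell/2}$.

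The inversion experiment, including generating the challenge and checking the answer, reads $\mathrm{poly}(\ell)$ locations. The later values $M_s$ exceed $2^{\ell/4}$ and at least double at each stage. So a later patch changes one of these locations with probability at most $1600\cdot2^{-\ell/4}\,\mathrm{poly}(\ell)$.

Averaged over the patches, the success probability relative to $A$ is thus at most $2^{-\ell/4}\mathrm{poly}(\ell)$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely at most $2^{-\ell/8}$ for all large $\ell$. There are countably many inverters, so $A$ is almost surely one-way. ∎
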